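# Optimal Signature Moments for Fractional Brownian Motion over All Rough Path Lifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Hurst parameter satisfies $H<1/2$, the signature of a multidimensional fractional Brownian motion (fBm) depends on a choice of rough path lift. In their study of signature Lasso, Mohaddes, Iafrate and Lederer gave second moment bounds with a factor $1/n!$ for one such lift, at orders $n\le 1/H$. We ask how much can be gained by changing the lift. For $d\ge2$ and every $H\in(0,1/2)$, the best decay that can hold at all orders is $(n!)^{-2H}$, up to a factor exponential in $n$. The lower bound holds for every weakly geometric Hölder lift, at some order in each window $[N,2N]$ with $N$ large. It comes from winding numbers, which no lift can alter. A new lift attains this rate on all subintervals of $[0,1]$, including when $H\le1/4$. At orders $n\le 1/H-1$, a second lift has second moments at most $2^{10n}$ times those of a straight chord. As $H\to0$, a bound $C^n/n!$ with $C$ independent of $H$ is thus possible up to order $1/H-1$. For lifts with the Hölder regularity of fBm, it cannot hold on all subintervals beyond a multiple of $H^{-3}$.

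## 1 Introduction

Signature regression replaces a path by its iterated integrals and fits a linear model to them. The size of these features affects both penalization and truncation. For a rough fractional Brownian motion, the iterated integrals have to be chosen, and a moment bound is a statement about that choice. In this paper we determine the best factorial decay that any choice can have.

**Fractional Brownian Motions.** Throughout, $H\in(0,1/2)$ and $B=(B^1,\dots,B^d)$ is a continuous centered Gaussian process on $[0,1]$. Its components are independent, $B_0=0$, and
$$\mathbb E[(B^a_t-B^a_s)^2]=|t-s|^{2H}.$$

**Signatures and Lifts.** For a multi-index $I=(i_1,\dots,i_n)$, write $|I|=n$ and $e_I=e_{i_1}\otimes\cdots\otimes e_{i_n}$. Let $\mathrm{Sh}(I,J)$ be the multiset of shuffles of $I$ and $J$.

**Definition 1.1 (Lift).** Let $0<\gamma<H$. A *$\gamma$-lift* of $B$ is a family of random tensor series $S_{st}=\sum_I S_I(s,t)e_I$, $0\le s\le t\le1$, such that almost surely:

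1. $S_\emptyset(s,t)=1$ and $S_a(s,t)=B^a_t-B^a_s$;
2. $S_I(s,t)S_J(s,t)=\sum_{K\in\mathrm{Sh}(I,J)}S_K(s,t)$ (shuffle identity);
3. $S_{st}=S_{su}S_{ut}$ for $s\le u\le t$ (Chen's identity);
4. $\sup_{s<t}|S_I(s,t)|/(t-s)^{|I|\gamma}<\infty$ for every $I$.

A *lift* is a $\gamma$-lift for some $\gamma$. It is *regular* if it is a $\gamma$-lift for every $\gamma<H$.

A lift may anticipate the future and use additional randomness. By Lyons' extension theorem [14, 11], a family with these properties up to order $\lfloor1/\gamma\rfloor$ extends uniquely to all orders. Moreover, for a finite random $L$,
$$\sum_{|I|=n}|S_I(s,t)|\le \frac{L^n(t-s)^{n\gamma}}{\Gamma(1+n\gamma)}.\tag{1}$$
Since $L$ is random, (1) does not give decay of moments.

A canonical lift exists for $H>1/4$ [10]. For $H\le1/4$ and $d\ge2$, no square-integrable lift is local in time [8], but nonlocal lifts exist for every $H$ [15, 22, 17, 23].

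Mohaddes, Iafrate and Lederer [16] use the lift of Nualart and Tindel [17]. For $|I|=n$ and $2nH<1$, their Theorem 3.4 gives
$$\mathbb E[S_I(s,t)^2]\le \beta_{n,H}\,\frac{(4/H)^n}{n!}\,(t-s)^{2nH},\tag{2}$$
with $\beta_{n,H}$ of order $(1-2nH)^{-1}$. Their Proposition 3.3 states a bound of similar form up to order $\lfloor1/H\rfloor$.

For Hurst parameters above $1/2$, the sharp factorial rate is known [18]. For the canonical lift, the estimates of [5] imply that the expected signature has infinite radius of convergence [9]. Lower bounds for signatures have been obtained by developing a given path into a matrix group. This was done for sufficiently regular paths of finite length [12], Brownian motion [1] and pure rough paths [3, 13]. These arguments use the particular iterated integrals of the path, whereas here only the first level is prescribed.

Our lower bound builds on unitary developments [9] and on the link between signatures and winding numbers [4]. It also uses oscillating Cameron–Martin shifts, as in [2]. Our first construction is a discrete version of the normal ordering of [22, 17]; its product form and telescoping also appear in [23]. Our second construction starts from the dyadic scheme of [15, 21] and runs it on a tree that depends on the path.

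## 2 Lasso regression and the choice of lift

Signature Lasso fits a response by $\sum_{|I|\le K}\beta_IS_I(0,1)$, with a penalty on $\|\beta\|_1$. By convexity,
$$\sup_{\|\beta\|_1\le1}\mathbb E\Big[\Big(\sum_{|I|=n}\beta_IS_I(0,1)\Big)^2\Big]=\max_{|I|=n}\mathbb E[S_I(0,1)^2].$$
The largest second moment is therefore exactly the largest mean square that order $n$ can contribute under a unit budget. As in the moment bounds of [16], we consider terms without the time coordinate. Lower bounds for these terms also apply to the larger, time-augmented dictionary.

The law of the design depends on the lift. At $s=0$, the Nualart–Tindel formula reduces to the Stratonovich signature of the martingale $u\mapsto\int_0^uK_H(t,v)\,dW_v$, where $K_H$ is the Volterra kernel of fBm. This martingale is a deterministic time change of Brownian motion, with total variance $t^{2H}$ in each component. Up to order $\lfloor1/H\rfloor$, the features $S_I(0,1)$ of that lift thus have the law of the ordinary Brownian signature, whatever $H$ is. This explains the Brownian factor $1/n!$ in (2).

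## 3 Optimal bounds for moments of signature terms

The methods differ below and above the order $1/H$, so we treat the two ranges separately.

### 3.1 Moments when $n<1/H$

Suppose that the letter $a$ occurs $n_a$ times in $I$, and put $\mu_I=\prod_a(2n_a-1)!!$, with $(-1)!!=1$. The $I$-th signature term of the straight chord from $B_s$ to $B_t$ has second moment $\mu_I(t-s)^{2nH}/(n!)^2$.

**Theorem 3.1 (Low orders).** *Let $d\ge1$ and $H\in(0,1/2)$.*

*(a) For every lift, every $I$ of length $n$ and all $s<t$, some rearrangement $J$ of $I$ satisfies*
$$\mathbb E[S_J(s,t)^2]\ge\frac{\mu_I}{(n!)^2}(t-s)^{2nH}.$$

*(b) There is a regular lift such that, for all $I$ of length $1\le n<1/H$ and all $s<t$,*
$$\mathbb E[S_I(s,t)^2]\le\frac{2^{10n}}{\min(1,1/H-n)^2}\,\frac{\mu_I}{(n!)^2}(t-s)^{2nH}.$$

*Proof.* By the shuffle identity, the terms indexed by the $n!/\prod_an_a!$ rearrangements of $I$ sum to $\prod_a(B^a_t-B^a_s)^{n_a}/n_a!$. The triangle inequality in $L^2$ gives (a). Part (b) is proved in the Appendix. ∎

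Since $\mu_I\le2^nn!$, the constant in (b) is at most $2^{11n}/n!$ for $n\le1/H-1$. It contains no power of $1/H$. For distinct letters it is $2^{10n}/(n!)^2$, which gains a full factorial over (2).

### 3.2 Moments when $n>1/H$

Our main result limits what any lift can achieve at high orders.

**Theorem 3.2 (Lower bound for every lift).** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$ and $H\in(0,1/2)$, let $S$ be a $\gamma$-lift, and let $N\ge4/\gamma$ be an integer.*

*(a) There are $n\in[N,2N]$, $I\in\{1,2\}^n$ and $s<t$ such that*
$$\mathbb E|S_I(s,t)|\ge\frac{(cH^{3/2})^n}{(n!)^{H}}(t-s)^{nH}.\tag{3}$$

*(b) There are $n\ge N$ and $I\in\{1,2\}^n$ such that (3) holds with $[s,t]=[0,1]$.*

**Corollary 3.3 (Range of the Brownian rate).** *Let $d\ge2$, and let $K\ge10/H$ be an integer. Suppose that a regular lift satisfies*
$$\mathbb E[S_I(s,t)^2]\le\frac{\kappa^n}{n!}(t-s)^{2nH}\qquad\text{for all }|I|=n\le K\text{ and }s<t.$$
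*Then $\kappa\ge c'H^3K^{1-2H}$. If $H\le1/4$, then $K\le C\kappa^2H^{-3}$. The constants $c',C>0$ are absolute.*

*Proof.* Apply Theorem 3.2(a) with $N=\lfloor K/2\rfloor$ and $\gamma=4/N<H$. For some $n\ge K/3$ we get $\kappa^n\ge(c^2H^3)^n(n!)^{1-2H}$. The first claim follows from $n!\ge(n/e)^n$. For the second, note that $\kappa\ge1$, that $1/(1-2H)\le2$, and that $H^{-6H/(1-2H)}$ is bounded on $(0,1/4]$. ∎

The factorial exponent in (3) is attained for every $H$.

**Theorem 3.4 (A lift with optimal decay).** *Let $d\ge1$ and $H\in(0,1/2)$. There are a regular lift, measurable with respect to $B$, and a constant $C=C(H,d)$ such that*
$$\mathbb E[S_I(s,t)^2]\le\frac{C^n}{(n!)^{2H}}(t-s)^{2nH}$$
*for all $n\ge1$, all $I$ of length $n$ and all $0\le s<t\le1$.*

Theorems 3.2 and 3.4 are proved in the Appendix.

**Remark 3.5 (First and mixed moments).** By Cauchy–Schwarz, the lift of Theorem 3.4 satisfies
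$$|\mathbb E[S_I(s,t)S_J(s,t)]|\le\frac{C^k}{(k!)^{2H}}(t-s)^{2kH}\qquad\text{when }|I|+|J|=2k,$$
with a larger $C$. Here $J$ may be empty. Conversely, $S_I^2$ is a sum of at most $4^{|I|}$ terms of order $2|I|$, so Theorem 3.2 transfers to first moments whenever they exist. For $d\ge2$, the optimal replacement at all orders for the factor $1/k!$ in [16, Lemma 3.2 and Theorem 3.4] is therefore $(k!)^{-2H}$, up to exponential factors.

## 4 Conclusion

Changing the lift removes the dependence on $H$ from the constants at orders up to $1/H-1$, and gains a factorial for distinct letters. When $d\ge2$, no change of lift preserves the rate $1/n!$ at all orders. The optimal rate is $(n!)^{-2H}$ on both sides of $H=1/4$.

The two lifts constructed here are different, and both use future increments. We have not determined the optimal dependence on $H$ of the exponential factor. In particular, the order at which the Brownian rate with absolute constants must end is located only between $H^{-1}$ and $H^{-3}$, up to constants.

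## References

[1] H. Boedihardjo, X. Geng. Tail asymptotics of the Brownian signature. *Trans. Amer. Math. Soc.* 372, 2019.

[2] H. Boedihardjo, X. Geng. On the lack of Gaussian tail for rough line integrals along fractional Brownian paths. arXiv:2206.12161.

[3] H. Boedihardjo, X. Geng, N. Souris. Path developments and tail asymptotics of signature for pure rough paths. *Adv. Math.* 364, 2020.

[4] H. Boedihardjo, H. Ni, Z. Qian. Uniqueness of signature for simple curves. *J. Funct. Anal.* 267, 2014.

[5] T. Cass, C. Litterer, T. Lyons. Integrability and tail estimates for Gaussian rough differential equations. *Ann. Probab.* 41, 2013.

[6] J. Chang, T. Lyons, H. Ni. Super-multiplicativity and a lower bound for the decay of the signature of a path of finite length. *C. R. Math.* 356, 2018.

[7] W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 2015.

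[8] I. Chevyrev, E. Ferrucci. Locality of rough path lifts. arXiv:2606.21049.

[9] I. Chevyrev, T. Lyons. Characteristic functions of measures on geometric rough paths. *Ann. Probab.* 44, 2016.

[10] L. Coutin, Z. Qian. Stochastic analysis, rough path analysis and fractional Brownian motions. *Probab. Theory Related Fields* 122, 2002.

[11] P. Friz, N. Victoir. *Multidimensional Stochastic Processes as Rough Paths.* Cambridge University Press, 2010.

[12] B. Hambly, T. Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. *Ann. of Math.* 171, 2010.

[13] N. Li, X. Gao. Exact signature tail asymptotics for pure rough paths. arXiv:2606.30055.

[14] T. Lyons. Differential equations driven by rough signals. *Rev. Mat. Iberoam.* 14, 1998.

[15] T. Lyons, N. Victoir. An extension theorem to rough paths. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 24, 2007.

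[16] A. Mohaddes, F. Iafrate, J. Lederer. Regularized learning for fractional Brownian motion via path signatures. arXiv:2506.16156.

[17] D. Nualart, S. Tindel. A construction of the rough path above fractional Brownian motion using Volterra's representation. *Ann. Probab.* 39, 2011.

[18] R. Passeggeri. Some results on the signature and cubature of the fractional Brownian motion for $H>1/2$. arXiv:1609.07352.

[19] C. Reutenauer. *Free Lie Algebras.* Oxford University Press, 1993.

[20] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.

[21] N. Tapia, L. Zambotti. The geometry of the space of branched rough paths. *Proc. Lond. Math. Soc.* 121, 2020.

[22] J. Unterberger. A rough path over multidimensional fractional Brownian motion with arbitrary Hurst index by Fourier normal ordering. *Stochastic Process. Appl.* 120, 2010.

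[23] X. Xu. Stationary causal enhancements of fractional Brownian motion at small Hurst indices. arXiv:2611.24951.

## 5 Appendix: Proofs

### 5.1 Notations

For a tensor series $g$, let $g^n$ be its part of order $n$, and put
$$\|g^n\|=\sum_{|I|=n}|g_I|,\qquad \rho_N(g)=\max_{1\le n\le N}(n!\|g^n\|)^{1/n},\qquad\|g\|_\lambda=\sum_{n\ge0}\lambda^n\|g^n\|.$$
For series with constant term 1, we have $\rho_N(gh)\le\rho_N(g)+\rho_N(h)$ and $\|gh\|_\lambda\le\|g\|_\lambda\|h\|_\lambda$.

Such a series is *group-like* if it satisfies the shuffle identity. Group-like series are exactly the exponentials of Lie series. They form a group, with $(g^{-1})_{i_1\dots i_n}=(-1)^ng_{i_n\dots i_1}$ [19].

For group-like $g$, the shuffle identity makes $n!\|g^n\|$ supermultiplicative [6]. Every $n\le N$ has a multiple in $[N,2N]$, so
$$\rho_N(g)\le\max_{N\le n\le2N}(n!\|g^n\|)^{1/n}.\tag{4}$$

The letters $P,Q,R$ denote dyadic subintervals of $[0,1]$, and $Q',Q''$ are the left and right halves of $Q$. For $Q=[u,v]$, write $B_Q=B_v-B_u$ and $S_Q=S_{uv}$.

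### 5.2 Proof of Theorem 3.1(b)

Put $q=2^{\lceil1/H\rceil}$, so that $2\le q^H\le3$. Let $B^{(j)}$ be the linear interpolation of $B$ with mesh $q^{-j}$. Set $B^{(-1)}=0$ and $x^j=B^{(j)}-B^{(j-1)}$. Define
$$M^{(j)}_t=e^{x^j_t}e^{x^{j+1}_t}\cdots,\qquad X_{st}=(M^{(0)}_s)^{-1}M^{(0)}_t.$$
The products converge at each order because $B$ is Hölder continuous. The family $X$ has properties 1–3 of Definition 1.1. Telescoping gives
$$X_{st}-1=\sum_{j\ge0}\int_0^1(M_s^{(j+1)})^{-1}e^{-\tau x_s^j}\,(x^j_t-x^j_s)\,e^{\tau x^j_t}M^{(j+1)}_t\,d\tau.\tag{5}$$

Let $h=t-s$. Each component of $B_t-B^{(j)}_t$ has standard deviation at most $q^{-jH}$. Each component of a slope of $B^{(j)}$ has standard deviation at most $q^{j(1-H)}$. The standard deviations of the components of $x^j_t$ and of $x^j_t-x^j_s$ are therefore at most
$$4q^{-jH}\qquad\text{and}\qquad8q^{-jH}\min(1,q^jh),$$
respectively. The first bounds sum to at most $8q^{-jH}$ over the indices from $j$ onwards.

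Expand the coefficient of $I$ in (5). Each term is a product of $n$ centered Gaussian variables, of which $n_a$ are functions of $B^a$. By independence and Hölder's inequality, its $L^2$ norm is at most $\sqrt{\mu_I}$ times the product of their standard deviations. The multinomial theorem now gives
$$\|X_I(s,t)\|_{L^2}\le\sqrt{\mu_I}\,\frac{8\cdot16^{n-1}}{(n-1)!}\sum_{j\ge0}q^{-jnH}\min(1,q^jh).$$
For $n<1/H$, split the sum according to whether $q^jh>1$. It is at most
$$2h^{nH}+\frac{h^{nH}}{1-2^{-(1/H-n)}}\le\frac{4h^{nH}}{\min(1,1/H-n)}.$$
Since $2n\cdot16^n\le32^n$, the stated bound follows.

For $\gamma<H$, repeat this computation pathwise, using the $\gamma$-Hölder norm of $B$. It gives property 4 at the orders $n\le\lfloor1/H\rfloor$, since these satisfy $n\gamma<1$. Keep these orders of $X$ and take their Lyons extension. By uniqueness, the extension is the same for all $\gamma<H$ close to $H$, so it is a regular lift. ∎

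### 5.3 Proof of Theorem 3.2

We keep only the letters 1 and 2, so that $d=2$. In this subsection $c$ and $C$ denote absolute constants.

If $N<H^{-2}$, take $n=N$ and $I=(1,\dots,1)$. Then
$$\mathbb E|S_I(0,1)|=\frac{\mathbb E|B^1_1|^N}{N!}\ge\frac{c^N}{\sqrt{N!}}\ge(cH)^N,$$
which proves both claims. From now on we assume $N\ge H^{-2}$.

We show that a small signature prevents the path from winding many times around a disc. We then show that such winding has probability at least $e^{-CN}$.

For $\xi\in\mathbb R^2$ and $a\in\{1,2\}$, define
$$F_a^N(g,\xi)=\sum_{k=0}^{N-1}\mathrm i^k\sum_{i_1,\dots,i_k}\xi_{i_1}\cdots\xi_{i_k}\,g_{i_1\dots i_ka}.$$
Write $F_a$ for the full series, which converges at $g=S_{st}$ by (1). It plays the role of $\int_s^te^{\mathrm i\xi\cdot(B_u-B_s)}dB^a_u$. The Chen and shuffle identities give
$$F_a(S_{st},\xi)=F_a(S_{su},\xi)+e^{\mathrm i\xi\cdot(B_u-B_s)}F_a(S_{ut},\xi).\tag{6}$$

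A termwise estimate of $F_a^N$ grows exponentially in $|\xi|$. The next lemma removes this growth.

**Lemma 5.1.** *Let $g$ be group-like, $M\ge1$ and $\rho>0$. If $\rho_M(g)\le\rho$ and $24|\xi|\rho\le M$, then $|F_a^M(g,\xi)|\le34\rho$.*

*Proof.* For real $\tau$ with $|\tau|\le M/(24\rho)$, consider the skew-Hermitian matrices
$$E_j=\begin{pmatrix}\mathrm i\xi_j&\tau\delta_{ja}\\-\tau\delta_{ja}&0\end{pmatrix},\qquad j=1,2.$$
Put $U_k=\sum_{|I|=k}g_IE_{i_1}\cdots E_{i_k}$ and $U=\sum_{k\le M}U_k$. In operator norm, $\|U_k\|\le(M/12)^k/k!$ for $k\le M$.

The formula for $g^{-1}$ shows that $\sum_{k+l=n}U_kU_l^*=0$ for $1\le n\le M$. Hence
$$\|UU^*-1\|\le\sum_{n>M}\frac{(M/6)^n}{n!}\le\sum_{n>M}(e/6)^n\le1,$$
and $\|U\|\le\sqrt2$.

The entry $U_{12}$ is a polynomial in $\tau$ of degree at most $M$. Only products whose single off-diagonal factor comes last contribute to its linear term. That term therefore has coefficient $F^M_a(g,\xi)$.

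Bernstein's inequality states that $|p'(0)|\le(M/T)\max_{[-T,T]}|p|$ for every polynomial $p$ of degree at most $M$. With $T=M/(24\rho)$, it gives the bound $24\sqrt2\,\rho\le34\rho$. ∎

**Lemma 5.2.** *Suppose that $N\alpha\ge2$ and $\rho_N(S_Q)\le L|Q|^\alpha$ for all $Q$. Then, with $\rho=L|Q|^\alpha$,*
$$|F_a(S_Q,\xi)-F_a^N(S_Q,\xi)|\le2\rho\,\frac{(2|\xi|\rho)^N}{N!}.$$

*Proof.* Expand $S_Q=S_{Q'}S_{Q''}$, and use the bound $|e^{\mathrm iy}-\sum_{l<k}(\mathrm iy)^l/l!|\le|y|^k/k!$ for real $y$. This shows that $F^N_a$ satisfies (6) at the midpoint of $Q$ up to an error of at most
$$\sum_{k<N}\frac{(|\xi|\rho)^{N-k}}{(N-k)!}\,\frac{|\xi|^k\rho^{k+1}}{(k+1)!}\le\rho\,\frac{(2|\xi|\rho)^N}{N!}.$$
Iterate over successive halvings. The errors sum with a factor $\sum_{j\ge0}2^{j-j\alpha(N+1)}\le2$. By (1), the remaining differences $F_a-F_a^N$ after $j$ halvings total $O(2^{j-j\gamma(N+1)})$, which tends to zero. ∎

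Let $\varepsilon>0$ be an absolute constant, to be chosen below. Put $L_n=\varepsilon H^{3/2}n^{1-H}$ and $L=L_N$, and define the events
$$\mathcal A_1=\{\rho_N(S_Q)\le L|Q|^{H/2}\text{ for all }Q\},\qquad\mathcal A_2=\{n!\|S^n_{01}\|\le(L_n/2)^n\text{ for all }n\ge N\}.$$

**Lemma 5.3.** *On $\mathcal A_1\cup\mathcal A_2$, for every $\xi$,*
$$|F_a(S_{01},\xi)|\le70L\Lambda^{2/H},\qquad\text{where }\Lambda=\max(1,24L|\xi|/N).$$

*Proof.* On $\mathcal A_1$, take the least $j\ge0$ with $2^{jH/2}\ge\Lambda$. Lemmas 5.1 and 5.2 give $|F_a(S_Q,\xi)|\le35L$ when $|Q|=2^{-j}$. Now use (6) and $2^j\le2\Lambda^{2/H}$.

On $\mathcal A_2$, put $M=\lceil N\Lambda^{1/H}\rceil$. Then $24|\xi|L_n\le n$ for all $n\ge M$, and $\rho_M(S_{01})\le L_M$ by (4). Lemma 5.1 bounds $|F_a^M|$ by $34L_M$. The remaining terms sum to at most
$$\sum_{n>M}\frac{|\xi|^{n-1}L_n^n}{n!}\le\frac{24L_M}{M}\sum_{n>M}(e/24)^n\le L_M.$$
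Finally, $L_M\le LM/N\le2L\Lambda^{1/H}$. ∎

Identify $\mathbb R^2$ with $\mathbb C$. Fix a compactly supported vector field $\omega$ of Gevrey order $3/2$ that equals $\nabla\arg(y+2)$ on $\{1/2\le|y+2|\le4\}$. Such a field is obtained by multiplying this analytic field by a Gevrey cutoff. Gevrey regularity gives Fourier decay $\exp(-c|\zeta|^{2/3})$, so
$$\omega_a(y)=\int\hat\omega_a(\zeta)e^{\mathrm i\zeta\cdot y}d\zeta,\qquad|\hat\omega_a(\zeta)|\le Ce^{-\sqrt{|\zeta|}}.\tag{7}$$

**Lemma 5.4.** *Let $r>0$, and suppose that $r\le|B_t+2r|\le3r$ on $[0,1]$. Let $\Theta$ be the total change of $\arg(B_t+2r)$. Then*
$$\Theta=\frac1r\sum_a\int\hat\omega_a(\zeta)\,F_a(S_{01},\zeta/r)\,d\zeta.$$

*Proof.* By (6), $F_a(S_{01},\xi)$ is the sum of $e^{\mathrm i\xi\cdot B_u}F_a(S_{uv},\xi)$ over the dyadic intervals $[u,v]$ of length $2^{-j}$. Apply Lemma 5.2 with $\alpha=\gamma$ and a finite random constant. Replacing every $F_a$ by $F^N_a$ changes the sum by $O(2^{-j}|\xi|^N)$. By (7), the integral converges absolutely and the effect of this change vanishes as $j\to\infty$.

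Let $\theta$ be a local branch of $\arg(y+2r)$. After the replacement, the interval $[u,v]$ contributes
$$\sum_{k=1}^N\sum_{|I|=k}\partial_I\theta(B_u)S_I(u,v)=\sum_{k=1}^N\frac1{k!}D^k\theta(B_u)\big[(B_v-B_u)^{\otimes k}\big].$$
The equality uses the symmetry of derivatives and the shuffle identity. By Taylor's theorem, the right side is $\theta(B_v)-\theta(B_u)+O(2^{-j\gamma(N+1)})$. Sum over the intervals and let $j\to\infty$. ∎

**Lemma 5.5.** *There are absolute constants $C_0,C_1\ge1$ such that, for $r=C_0H^{-1/2}N^{-H}$, the event*
$$\mathcal W=\{r\le|B_t+2r|\le3r\text{ on }[0,1],\ \Theta\ge H^2N\}$$
*has probability at least $e^{-C_1N}$.*

*Proof.* We first prove a small ball estimate that is uniform in $H$. For $j\in\mathbb Z$, let $T_j=[0,1]\cap(N2^{j/H})^{-1}\mathbb Z$. Link each nonzero $t\in T_j$ to the largest point of $T_{j-1}$ not exceeding it. There are at most $N2^{j/H}$ such links. Along each of them, a component of $B$ has an increment with standard deviation at most $s_j=2^{1-j}N^{-H}$.

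Put $\tau_j=4^j$ for $j\le0$ and $\tau_j=2\sqrt{j/H}$ for $j\ge1$. Suppose that all these increments are bounded by $s_j\tau_j$ in absolute value. Chaining to 0 and continuity then give
$$\sup_t|B_t|\le\sqrt2\sum_js_j\tau_j\le r$$
for a suitable $C_0$.

Šidák's inequality [20] states that centered jointly Gaussian variables satisfy $\mathbb P(|G_i|\le y_i\text{ for all }i)\ge\prod_i\mathbb P(|G_i|\le y_i)$. Hence
$$-\log\mathbb P\Big(\sup_t|B_t|\le r\Big)\le CN\Big(\sum_{j\le0}4^j(1+|j|)+\sum_{j\ge1}2^{j/H}e^{-2j/H}\Big)\le CN.$$

Next put $k=\lceil H^2N\rceil$, so that $k\le2H^2N\le N$. Let $h_t=2r(e^{2\pi\mathrm ikt}-1)$ on $[0,1]$, and extend $h$ by zero. The spectral density of fBm is $c_H|u|^{-1-2H}$, where $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)\ge cH$. The Cameron–Martin norm of $h$ therefore satisfies
$$\|h\|_{\mathcal H}^2\le\frac CH\int|\hat h(u)|^2|u|^{1+2H}du\le\frac CH\|h\|_{L^2}^{1-2H}\|h'\|_{L^2}^{1+2H}\le\frac CHr^2k^{1+2H}\le CN.$$
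The Cameron–Martin formula and the symmetry of the ball give
$$\mathbb P\Big(\sup_t|B_t-h_t|\le r\Big)\ge e^{-\|h\|_{\mathcal H}^2/2}\,\mathbb P\Big(\sup_t|B_t|\le r\Big)\ge e^{-C_1N}.$$
On this event $B$ stays in the required annulus, and $\Theta\ge2\pi k-\pi/6\ge H^2N$. ∎

**End of the proof.** Take $r$ from Lemma 5.5, so that $L/r\le\varepsilon H^2N$. Since $\log y\le\sqrt y$, at $\xi=\zeta/r$ we have
$$\Lambda^{2/H}\le\exp\big(\sqrt{96\varepsilon|\zeta|}\big).$$
For $\varepsilon\le1/384$, Lemmas 5.3 and 5.4 together with (7) give $\Theta\le C\varepsilon H^2N$ on $\mathcal W\cap(\mathcal A_1\cup\mathcal A_2)$. Fix $\varepsilon$ so small that $C\varepsilon<1$. This intersection is then null, and so
$$\mathbb P(\mathcal A_1^c)\ge e^{-C_1N},\qquad\mathbb P(\mathcal A_2^c)\ge e^{-C_1N}.\tag{8}$$

Suppose that (a) fails. Then $\mathbb E\|S_Q^n\|\le(2cH^{3/2})^n|Q|^{nH}/(n!)^H$ for all $Q$ and all $n\in[N,2N]$. By (4), Markov's inequality and $n!\le(2N)^n$,
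$$\mathbb P(\mathcal A_1^c)\le\sum_Q\sum_{n=N}^{2N}(4c/\varepsilon)^n|Q|^{nH/2}\le2\sum_{n\ge N}(4c/\varepsilon)^n.$$
Here we used $NH\ge4$ and $\sum_Q|Q|^2=2$. If (b) fails, Markov's inequality likewise gives $\mathbb P(\mathcal A_2^c)\le\sum_{n\ge N}(4c/\varepsilon)^n$. For a small absolute $c$, either bound contradicts (8). ∎

### 5.4 Proof of Theorem 3.4

Constants may now depend on $H$ and $d$. We select intervals on which the path has normal size, and construct the lift on these intervals. All other intervals are treated by concatenation.

Call a family $(X_Q)$ *local* if $X_{[u,v]}$ is one fixed Borel function of the rescaled path
$$t\mapsto(v-u)^{-H}(B_{u+t(v-u)}-B_u),\qquad t\in[0,1].$$
The law of $X_Q$ then does not depend on $Q$. We will bound the lift by a local family, so that the next lemma applies.

**Lemma 5.6.** *Consider finitely many intervals with disjoint interiors. Let $G_i\ge0$ be measurable with respect to the increments of $B$ on the $i$-th interval. Then $\mathbb E\prod_iG_i\le\prod_i\|G_i\|_{L^2}$.*

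*Proof.* For a step function $f$, extended by zero,
$$\operatorname{Var}\int f\,dB^1=\frac{H(1-2H)}2\iint_{\mathbb R^2}\frac{(f(u)-f(v))^2}{|u-v|^{2-2H}}\,du\,dv.$$
This follows by direct integration for indicators of intervals, and then by polarization.

If the $f_i$ have disjoint supports, at most two of the differences $f_i(u)-f_i(v)$ are nonzero. Thus
$$\operatorname{Var}\sum_i\int f_i\,dB^1\le2\sum_i\operatorname{Var}\int f_i\,dB^1.$$
The covariance matrix of finitely many increments from each interval is therefore at most twice its block diagonal part. Under exactly this condition, [7, Theorem 1(i)] gives the stated inequality for nonnegative functions of the blocks. The general case follows by conditioning each $G_i$ on finitely many increments, martingale convergence and Fatou's lemma. ∎

**Lemma 5.7.** *There are a constant $A$ and a local rule, invariant under time reversal, that declares each $Q$ good or bad, with the following properties.*

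*(i) Almost surely, the maximal good subintervals of each $Q$ form a finite partition $\Pi(Q)$, and $\mathbb E\,2^{16\#\Pi(Q)}<\infty$.*

*(ii) For good $Q$, call the members of $\Pi(Q')\cup\Pi(Q'')$ its children. Then*
$$\|B_Q\|\le A|Q|^H,\qquad\sum_{R\text{ child of }Q}(|R|/|Q|)^{H/2}\le A.$$

*Proof.* Put $z_Q=1+|Q|^{-H}\|B_Q\|$ and $\vartheta=2^{-H/2}$. Then $z_Q\le\vartheta(z_{Q'}+z_{Q''})$.

A *tree* rooted at $Q$ is a finite set of dyadic subintervals of $Q$ that contains $Q$ and is closed under taking parents within $Q$. Its *leaves* are the halves of members that are not themselves members. A tree with $M$ members has $M+1$ leaves, and they partition $Q$.

Set $y_R=z_R$ at the leaves and $y_P=\vartheta(y_{P'}+y_{P''})$ at the members. Enlarging the tree can only increase these values. Call the tree *heavy* if $y_P>A$ for every member $P$. Declare $Q$ bad if it is the root of a heavy tree. This rule is local and invariant under time reversal.

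The function $\varphi(y)=\log(1+y/A)$ is subadditive. For $y\ge A$ it satisfies
$$\varphi(y/\vartheta)-\varphi(y)\ge c_0:=\log\frac{1+1/\vartheta}{2}>0.$$
Every member of a heavy tree therefore satisfies $\varphi(y_P)+c_0\le\varphi(y_{P'})+\varphi(y_{P''})$. Summing over the $M$ members gives
$$c_0M\le\sum_{R\text{ leaf}}\varphi(z_R)\le\frac1A\sum_{R\text{ leaf}}z_R.$$

There are at most $4^M$ trees rooted at $Q$ with $M$ members. By Lemma 5.6, the probability that one of them is heavy is at most
$$4^Me^{-c_0AM}(\mathbb Ee^{2z_Q})^{(M+1)/2}.$$
Choose $A$ so that this is at most $2^{-17M}$ for all $M\ge1$.

Almost surely, a bad $Q$ then roots only finitely many heavy trees. By monotonicity, their union $\mathcal T(Q)$ is heavy. Its members are bad. Its leaves are good, since a heavy tree could otherwise be attached at a leaf. These leaves form $\Pi(Q)$, which proves (i).

Put $\mathcal T(P)=\emptyset$ for good $P$. If $Q$ is good, the tree $\{Q\}\cup\mathcal T(Q')\cup\mathcal T(Q'')$ is not heavy, and only its root can fail the condition. Hence
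$$z_Q\le y_Q=\sum_{R\text{ child of }Q}(|R|/|Q|)^{H/2}z_R\le A,$$
which proves (ii). ∎

Let $m=\lfloor1/H\rfloor$, and fix $\eta\in(0,1/4]$ with $(m+1)H(1-\eta)>1$.

**Lemma 5.8.** *There are a local family $Z_Q\ge1$ with $\mathbb P(Z_Q>y)\le Ce^{-cy^2}$, a constant $c_1>0$, and Lie series $\ell_Q$ for the good $Q$, such that the following hold with $\sigma_Q=(Z_Q|Q|)^H$.*

*(i) $\sigma_R\le(|R|/|Q|)^{H(1-\eta)}\sigma_Q$ whenever $R\subseteq Q$.*

*(ii) For good $Q$, $\ell_Q^1=B_Q$, and $e^{\ell_Q}$ is the product of $e^{\ell_R}$ over the children $R$ in time order.*

*(iii) For good $Q$, $\|e^{\ell_Q}\|_{c_1/\sigma_Q}\le2$.*

*Proof.* Define $b_Q=\log\prod_Re^{\ell_R}-\sum_R\ell_R$, where $R$ runs over the children of $Q$. Its part $b^k_Q$ is a Lie element that depends only on the orders below $k$. We must solve, successively for $k\ge2$,
$$\ell_Q^k=\sum_{R\text{ child of }Q}\ell^k_R+b^k_Q.\tag{9}$$

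The series $\Psi(u)=-\log(2-e^u)-u$ has nonnegative coefficients and starts at $u^2$. Let $p_k(a_1,\dots,a_{k-1})$ be the coefficient of $z^k$ in $\Psi(A\sum_ia_iz^i)$. Expanding the logarithm and the exponentials, and using Lemma 5.7(ii), gives the implication
$$\|\ell_R^i\|\le a_i\sigma^i(|R|/|Q|)^{H/2}\ \text{ for all children }R\text{ and }i<k\quad\Longrightarrow\quad\|b^k_Q\|\le p_k\sigma^k.\tag{10}$$

We also need a Lipschitz version. Suppose that two families satisfy these bounds and differ by at most $\delta$ times them. Their values of $b_Q^k$ then differ by at most $k\delta p_k\sigma^k$, because each monomial has at most $k$ factors.

**Orders $k<1/H$.** Set $\ell_Q^1=B_Q$ and, for $k\ge2$,
$$\ell_Q^k=-\sum_{R\supsetneq Q,\ R\text{ good}}\frac{|Q|}{|R|}\,b^k_R.\tag{11}$$
This solves (9), since the children partition $Q$. For $kH<1$ we have $\sum_{R\supsetneq Q}|Q||R|^{kH-1}\le C|Q|^{kH}$. Induction with (10) therefore gives deterministic constants $a_k$ such that $\|\ell^k_Q\|\le a_k|Q|^{kH}$.

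**The order $k=1/H$.** If $1/H$ is not an integer, put $Z_Q=1$ and skip this step. Otherwise $mH=1$, and the bound on (11) loses a logarithm. We use a cancellation instead.

For any $P$ and good $Q\subseteq P$, define $\ell_Q^{k,P}$ for $k<m$, and $b_Q^{k,P}$ for $k\le m$, by the preceding recursion with (11) restricted to $R\subseteq P$. The same deterministic bounds hold.

If $Q\subsetneq P$, let $\hat P$ be the half of $P$ that contains $Q$. We claim that replacing $P$ by $\hat P$ changes each of these quantities by at most
$$C|Q|^{kH}(|Q|/|P|)^{H/2}.$$
The term $\ell^1$ does not change. The claim for $b^k$ follows from the claims for the lower orders of $\ell$, by the Lipschitz version of (10). The change in $\ell^k$ is then at most
$$C\sum_{Q\subsetneq R\subseteq P}\frac{|Q|}{|R|}\,|R|^{kH}(|R|/|P|)^{H/2}.$$
Since $kH+H/2<1$ for $k<m$, this completes the induction.

For good $Q$, put $\Delta_{Q,Q}=b_Q^{m,Q}$, and put $\Delta_{P,Q}=b_Q^{m,P}-b_Q^{m,\hat P}$ when $P\supsetneq Q$. For bad $Q$, put $\Delta_{P,Q}=0$. Then
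$$\|\Delta_{P,Q}\|\le C|Q|(|Q|/|P|)^{H/2},\qquad\sum_{P\supseteq Q}\Delta_{P,Q}=b_Q^m\ \text{ for good }Q.\tag{12}$$
Let $\Delta_P=\sum_{Q\subseteq P}\Delta_{P,Q}$. The family $\Delta_P/|P|$ is local and bounded by a constant.

Now reverse time on $P$, which preserves the law of the increments. Each increment is replaced by minus the increment over the mirror interval. Goodness is mirrored, and the order of the children is reversed. We also have
$$\log(e^{-x_j}\cdots e^{-x_1})=-\log(e^{x_1}\cdots e^{x_j}).$$
By induction, every quantity in the restricted recursions is replaced by minus its mirror image. Thus $\Delta_P$ changes sign, and its law is symmetric.

A symmetric variable $G$ bounded by $y$ satisfies $\mathbb Ee^{\lambda G}\le e^{\lambda^2y^2/2}$. By Lemma 5.6, the sum
$$Y_{Q,j}=\sum_{P\subseteq Q,\ |P|=2^{-j}|Q|}\Delta_P$$
is therefore sub-Gaussian, with $L^p$ norm at most $C\sqrt p\,2^{-j/2}|Q|$ for $p\ge1$. Hence $Y_Q=\sum_{j\ge0}Y_{Q,j}$ converges almost surely and has $L^p$ norm at most $C\sqrt p\,|Q|$.

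For every $Q$, good or bad, define
$$\ell^m_Q=Y_Q+\sum_{P\supsetneq Q}\ \sum_{R\subseteq Q}\Delta_{P,R}.$$
Since $Y_Q=\Delta_Q+Y_{Q'}+Y_{Q''}$, we obtain
$$\ell^m_Q-\ell^m_{Q'}-\ell^m_{Q''}=\sum_{P\supseteq Q}\Delta_{P,Q}.$$
The right side is $b^m_Q$ for good $Q$ and zero for bad $Q$, so (9) holds. By (12), $\|\ell^m_Q\|\le\|Y_Q\|+C|Q|$.

Set
$$Z_Q=\sup_{R\subseteq Q}\,(|R|/|Q|)^\eta\big(1+\|Y_R\|/|R|\big).$$
This family is local and satisfies (i), and $\|\ell_Q^m\|\le a_m\sigma_Q^m$ for a constant $a_m$. For $p\ge2/\eta$,
$$\mathbb EZ_Q^p\le\sum_{j\ge0}2^{j-j\eta p}(C\sqrt p)^p\le2(C\sqrt p)^p,$$
which gives the Gaussian tail.

**Orders $k>1/H$.** In both cases we now have $\|\ell^k_Q\|\le a_k\sigma_Q^k$ for $k\le m$. For $k>m$, solve (9) by
$$\ell_Q^k=\sum_{R\subseteq Q,\ R\text{ good}}b^k_R.$$
By (i) and the choice of $\eta$, we have $\sum_{R\subseteq Q}\sigma_R^k\le D\sigma_Q^k$, with $D$ independent of $k>m$. Induction with (10) shows that the series converges and that $\|\ell_Q^k\|\le a_k\sigma_Q^k$, where $a_k=Dp_k(a_1,\dots,a_{k-1})$.

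The series $\sum_ka_kz^k$ is dominated coefficientwise by the solution of
$$f(z)=\sum_{k\le m}a_kz^k+D\Psi(Af(z)),\qquad f(0)=0.$$
Since $\Psi'(0)=0$, the implicit function theorem shows that $f$ is analytic near zero. Choosing $c_1>0$ so small that $f(c_1)\le\log2$ proves (iii). ∎

**Definition and regularity of the lift.** For every $Q$, let $S_Q$ be the product of $e^{\ell_R}$ over $R\in\Pi(Q)$ in time order. Then $S_Q=S_{Q'}S_{Q''}$. For good $Q$ this is Lemma 5.8(ii), and for bad $Q$ it holds because $\Pi(Q)=\Pi(Q')\cup\Pi(Q'')$. Concatenation defines $S_{st}$ for dyadic rationals $s\le t$, with properties 1–3.

For each $N$, Lemma 5.8 and subadditivity give
$$\rho_N(S_Q)\le C_N\,\#\Pi(Q)\,Z_Q^H|Q|^H.$$
The family $\#\Pi(Q)Z_Q^H$ is local and has all moments. By the Borel–Cantelli lemma, $\sup_Q\rho_N(S_Q)/|Q|^\gamma<\infty$ almost surely for every $\gamma<H$.

An interval with dyadic endpoints is a union of dyadic intervals, with at most two of each length. Hence $\rho_N(S_{st})=O((t-s)^\gamma)$, and $S$ extends by continuity to a regular lift.

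**Moments on a dyadic interval.** Let $j_*$ be the least $j\ge0$ with $2^{j(1-\eta)}\ge Z_Q$. Put
$$\nu_j=\sum_{P\subseteq Q,\ |P|=2^{-j}|Q|}\#\Pi(P),\qquad V_Q=2^{\nu_{j_*}}.$$
By Lemma 5.8(i), $S_Q$ is a product of $\nu_{j_*}$ factors $e^{\ell_R}$ with $\sigma_R\le|Q|^H$. Lemma 5.8(iii) gives
$$\|S_Q\|_{c_1|Q|^{-H}}\le V_Q.\tag{13}$$

The family $V_Q$ is local. Lemmas 5.6 and 5.7 give $\mathbb E\,2^{8\nu_j}\le C^{2^j}$. Since $\eta\le1/4$, we also have $\mathbb P(j_*=j)\le C\exp(-c2^{3j/2})$. By Cauchy–Schwarz,
$$\mathbb EV_Q^4\le\sum_{j\ge0}\mathbb P(j_*=j)^{1/2}\,(\mathbb E\,2^{8\nu_j})^{1/2}<\infty.$$

**Moments on a general interval.** Fix $n\ge1$ and dyadic rationals $s<t$. Let $\delta$ be the power of two with $(t-s)/(2n)<\delta\le(t-s)/n$. Partition $[s,t]$ into maximal dyadic intervals of length at most $\delta$. There are at most $2n$ intervals of length $\delta$, and at most two of each smaller length.

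Put $\lambda=c_1\delta^{-H}$. By (13), each interval $Q$ of the partition satisfies $\|S_Q\|_\lambda\le1+(|Q|/\delta)^HV_Q$. Submultiplicativity and Lemma 5.6 give
$$\mathbb E\|S_{st}\|_\lambda^2\le\prod_Q\Big(1+(|Q|/\delta)^H\|V_Q\|_{L^4}\Big)^2\le C^n.$$
Consequently,
$$\mathbb E\|S_{st}^n\|^2\le C^n\lambda^{-2n}\le\Big(\frac C{c_1^2}\Big)^n\Big(\frac{t-s}n\Big)^{2nH}\le\frac{(C/c_1^2)^n}{(n!)^{2H}}\,(t-s)^{2nH}.$$
Continuity and Fatou's lemma extend this bound to all $0\le s<t\le1$. ∎
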